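\documentclass[11pt]{amsart}

\title[Large deviations for entries of matrices of given rank]{Large deviations for the entries of a random\\ square matrix of given rank over a finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=0.4em,topsep=0.4em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\rk}{rk}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\X}{\mathbf{X}}
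\newcommand{\Y}{\mathbf{Y}}

\allowdisplaybreaks

\begin{document}

\begin{abstract}
Let $\F_q$ be a fixed finite field with $q=p^e$ elements, and let $\M$ be a uniformly random $n\times n$ matrix of rank $r$ over $\F_q$. For $r/n\to\alpha\in(0,1)$, we determine the exponential order of both tails of the number of nonzero entries of $\M$. When $e\geq2$ and $\alpha$ is small, the upper tail is governed by trace conditions and depends explicitly on $e$. For $r\to+\infty$ with $r=o(n)$, we treat the number of entries in an arbitrary nonempty proper subset $\A$ of $\F_q$. In this range, if $|\A|\geq2$, we prove that there are $\kappa^{(1+o(1))rn}$ matrices of rank $r$ with all entries in $\A$, where $\kappa$ is determined by $|\A|$ and by the affine spaces over subfields that $\A$ contains.
\end{abstract}

\maketitle

\section{Introduction}

Let $\F_q$ be a finite field with $q=p^e$ elements, where $p$ is prime. Given a matrix $\M$ over $\F_q$ and a set $\A\subseteq\F_q$, write $\ct_\A(\M)$ for the number of entries of $\M$ lying in $\A$. Thus $\wt(\M):=\ct_{\F_q^*}(\M)$ is the \emph{weight} of $\M$.

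Migler, Morrison, and Ogle~\cite{MMO} raised the problem of counting matrices by weight and rank, and computed the mean weight for each rank. Sanna~\cite{Sanna1,Sanna2} proved a central limit theorem for $\ct_\A$ when the rank is fixed, and Chan and Xiong~\cite{CX} extended it to several ranges of growing rank. These theorems concern weights close to the mean. In this paper we consider, for square matrices, deviations of the same order as the number of entries.

Some neighboring questions have been studied. Charlap, Rees, and Robbins~\cite{CRR} and Kahn and Koml\'os~\cite{KK} determined when a matrix with biased independent entries is invertible with the usual probability, and subgroups and subfields already appear there as obstructions. Matrices with restricted entries were counted by Ahmadi and Shparlinski~\cite{AS} over large prime fields, and by Gorodetsky~\cite{Gor} in the invertible case. For $q=2$, the moments of the weight distribution of random linear codes, estimated by Linial and Mosheiff~\cite{LM} and by Samorodnitsky~\cite{Sam}, are weighted counts of a related kind. Over the reals, see~\cite{HKSS} for large corank and~\cite{KW} for low-rank matrices with entries in $\{0,1\}$.

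Fix a nonempty set $\A\subsetneq\F_q$ and put $\beta:=|\A|/q$. Define
\begin{equation*}
D_\beta(\xi):=\xi\log_q\frac{\xi}{\beta}+(1-\xi)\log_q\frac{1-\xi}{1-\beta}\qquad(\beta\leq\xi\leq1),
\end{equation*}
and $D_\beta(\xi):=0$ for $\xi<\beta$. For $x\leq1$, let
\begin{equation*}
\Phi_\beta(x,\tau):=(1-\tau)\,D_\beta\!\left(\frac{x-\tau}{1-\tau}\right)\quad(0\leq\tau<1),\qquad \Phi_\beta(x,1):=0 .
\end{equation*}
A \emph{hyperplane} of $\F_q$ is a coset of an additive subgroup of index $p$, that is, a level set of $c\mapsto\operatorname{Tr}_{\F_q/\F_p}(\lambda c)$ for some $\lambda\neq0$. We call $\A$ \emph{evasive} if
\begin{equation*}
|\A\cap(a+V)|\leq|\A|^{\log_q|V|}
\end{equation*}
for every $a\in\F_q$ and every additive subgroup $V$ of $\F_q$. Singletons are evasive, and so is every $\A$ when $q$ is prime.

Our first theorem deals with rank proportional to $n$. We write $s_+:=\max(s,0)$.

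\begin{theorem}\label{thm:linear}
Fix $\alpha\in(0,1)$ and $x\in(\beta,1]$, with $x<1$ if $|\A|=1$. Let $\M$ be uniformly distributed among the $n\times n$ matrices of rank $r$ over $\F_q$, where $n\to+\infty$ and $r/n\to\alpha$. Then
\begin{equation*}
\PP\big[\ct_\A(\M)\geq xn^2\big]=q^{-(I+o(1))n^2}
\end{equation*}
in each of the following cases.
\begin{enumerate}
\item\label{c:evasive} The set $\A$ is evasive, and
\begin{equation*}
I=\min_{0\leq\tau\leq1-\alpha}\big(\alpha\tau+\Phi_\beta(x,\tau)\big).
\end{equation*}
\item\label{c:trace} We have $e\geq2$ and $e\alpha<1/2$, the set $\A$ contains a hyperplane, and
\begin{equation*}
I=\min_{0\leq\tau\leq1}\left(\alpha\tau-\frac{(\tau+e\alpha-1)_+^2}{4e}+\Phi_\beta(x,\tau)\right).
\end{equation*}
\item\label{c:generic} We have $\beta\geq3/4$ and $e\alpha\geq1/2$, and $I=D_\beta(x)$.
\end{enumerate}
\end{theorem}

These cases cover both tails of the weight over every finite field. Hence they solve the problem of~\cite{MMO}, to exponential order, for square matrices of proportional rank.

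\begin{corollary}\label{cor:weight}
Let $\M$ be as in Theorem~\ref{thm:linear}, and fix $\omega\in(0,1]$, with $\omega<1$ if $q=2$.
If $\omega<1-1/q$, then $\PP[\wt(\M)\leq\omega n^2]$ is given by case~\ref{c:evasive} with $\beta=1/q$ and $x=1-\omega$.
If $\omega>1-1/q$, then $\PP[\wt(\M)\geq\omega n^2]$ is given, with $\beta=1-1/q$ and $x=\omega$, by case~\ref{c:evasive} when $e=1$ and by case~\ref{c:trace} or~\ref{c:generic} when $e\geq2$.

In particular, for $q\geq3$, there are $q^{(s+o(1))n^2}$ matrices of size $n\times n$ and rank $r$ with no zero entry, where $s_0:=\alpha(2-\alpha)+\log_q(1-1/q)$ and
\begin{equation*}
s=\begin{cases}
\max\big(s_0,\ \alpha\log_q(q-1)\big)&\text{if } e=1;\\
\max\big(s_0,\ \alpha+(e/4-1)\alpha^2\big)&\text{if } e\geq2\text{ and }e\alpha<1/2;\\
s_0&\text{if } e\geq2\text{ and }e\alpha\geq1/2.
\end{cases}
\end{equation*}
\end{corollary}

For sublinear rank no condition on the structure of $\A$ is needed, and all the subfields come into play. Let $\kappa(\A)$ be the largest among $|\A|$ and the products $|E||V|$, where $E$ is a subfield of $\F_q$ and $V$ is a nonzero $E$-subspace of $\F_q$ having a coset contained in $\A$.

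\begin{theorem}\label{thm:sublinear}
Fix a nonempty set $\A\subsetneq\F_q$, and let $r\to+\infty$ with $r/n\to0$.
\begin{enumerate}
\item\label{s:tail} If $x\in(\beta,1)$ is fixed and $\M$ is a uniformly random $n\times n$ matrix of rank $r$, then
\begin{equation*}
\log_q\PP\big[\ct_\A(\M)\geq xn^2\big]\sim-\frac{x-\beta}{1-\beta}\,rn .
\end{equation*}
\item\label{s:count} If $|\A|\geq2$, then the number of $n\times n$ matrices of rank $r$ with all entries in $\A$ is $\kappa(\A)^{(1+o(1))rn}$.
\end{enumerate}
\end{theorem}

For example, $\kappa(\A)=|\A|^2$ if $\A$ is a subfield, while $\kappa(\F_q^*)$ equals $q-1$ if $e=1$ and $q$ if $e\geq2$.

Informally, $\tau$ in Theorem~\ref{thm:linear} is the proportion of columns that lie in $\A^n$ for an algebraic reason. The other columns behave as if their entries were independent, and account for $\Phi_\beta(x,\tau)$. In case~\ref{c:evasive} the special columns can be taken constant. In case~\ref{c:trace} only the trace of a multiple of their entries has to be constant. This condition is linear over $\F_p$ but not over $\F_q$, and the extra freedom produces the quadratic term.

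We now describe the proofs. At a negligible cost, the law of a row can be replaced by a measure that is spread over a coset of an additive subgroup $H$. Such a measure has few large Fourier coefficients. We derive this from the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT}, following the approximate duality argument of Ben-Sasson, Lovett, and Ron-Zewi~\cite{BLR}. We then reveal the columns one at a time. Each column is either equidistributed or confined to few cosets of a subgroup determined by $H$, and the chain rule for entropy adds up the costs. In case~\ref{c:trace} the cost of the special columns is concave in $\tau$, so we do not use exponential moments, and instead follow two subgroups at once. Theorem~\ref{thm:sublinear}\ref{s:count} also needs a higher-rank form of the Kneser theorem for field extensions of Hou, Leung, and Xiang~\cite{HLX}.

For $e\geq2$, the case of an arbitrary set $\A$ and proportional rank remains open (see Remark~\ref{rmk:open}).

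\section{General notations and definitions}

The field $\F_q$ and the set $\A$ are fixed, and implied constants may depend on $q$. We fix a nontrivial additive character $\psi$ of $\F_q$, and write $u\cdot w$ for the standard bilinear form on $\F_q^h$. \emph{Subgroups} are additive. The words \emph{subspace}, \emph{span}, and \emph{rank} refer to $\F_q$ unless another field is named. Given subgroups $H\subseteq\F_q^h$ and $V\subseteq\F_q$, put
\begin{align*}
B(H,V)&:=\{w\in\F_q^h: u\cdot w\in V\text{ for all }u\in H\},\\
H^\perp&:=\{w\in\F_q^h:\psi(u\cdot w)=1\text{ for all }u\in H\}.
\end{align*}
Then $|H||H^\perp|=q^h$. If $V\neq\F_q$, then $B(H,V)\subseteq\lambda H^\perp$ for some $\lambda\in\F_q^*$. We recall that $\F_p^{a+b}$ has at most $4p^{ab}$ subgroups of order $p^a$. Entropy is denoted by $\HH$ and is taken in base $p$.

The function $D_\beta$ is convex and bounded, the function $\Phi_\beta(x,\tau)$ is continuous in $(\beta,x,\tau)$, and
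\begin{equation}\label{eq:legendre}
\Phi_\beta(x,\tau)=\sup_{\theta\geq0}\big(\theta(x-\tau)-(1-\tau)\log_q(1-\beta+\beta q^\theta)\big).
\end{equation}

\section{Preliminaries on spread measures}

\subsection{Passing to a coset}

Let $\delta\in(0,1)$. A probability measure on a coset of a finite group $H$ is \emph{$\delta$-spread} if every coset of every subgroup $H'\subseteq H$ has mass at most $[H:H']^{-\delta}$. Mixtures of $\delta$-spread measures on the same coset are $\delta$-spread. The next lemma is a standard density increment (cf.~\cite{KM}).

\begin{lemma}\label{lem:piece}
Let $\mu$ be a nonzero measure on an abelian group $G$ of order $q^r$. There is a coset $z+H$ such that $\mu(z+H)\geq q^{-\delta r}\mu(G)$ and $\mu$ conditioned on $z+H$ is $\delta$-spread.
\end{lemma}
\begin{proof}
Take a coset that maximizes $\mu(z+H)|H|^{-\delta}$. Compare it with $G$ and with the cosets that it contains.
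\end{proof}

\subsection{Large Fourier coefficients}

\begin{lemma}\label{lem:pfr}
There is $C=C(p)$ with the following property. Let $K\geq2$, and let $S$ be a finite nonempty subset of an $\F_p$-vector space in which $s_1-s_2=s_3-s_4$ has at least $|S|^3/K$ solutions. Then some coset of a subgroup $W$ with $|W|\leq|S|$ contains at least $K^{-C}|S|$ elements of $S$.
\end{lemma}
\begin{proof}
The Balog--Szemer\'edi--Gowers theorem~\cite[Section~2.5]{TV} gives $S'\subseteq S$ with $|S'|\geq K^{-O(1)}|S|$ and $|S'+S'|\leq K'|S'|$, where $K'=K^{O(1)}$. By~\cite[Theorem~1.1]{GGMT}, such a set is covered by $(2K')^{O(p^3)}$ cosets of a subgroup of order at most $|S'|$.
\end{proof}

\begin{lemma}\label{lem:spectrum}
Let $\delta,\eta\in(0,1)$, and let $r$ be sufficiently large in terms of $q,\delta,\eta$. If $\mu$ is $\delta$-spread on an $\F_p$-vector space $H$ with $|H|\leq q^r$, then at most $q^{\delta r}$ characters $\chi$ of $H$ satisfy $|\widehat\mu(\chi)|\geq\eta$, where $\widehat\mu(\chi):=\sum_u\mu(u)\chi(u)$.
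\end{lemma}
\begin{proof}
Put $\eta_0:=\eta$, $\eta_{i+1}:=\eta_i^2/2$, and $S_i:=\{\chi:|\widehat\mu(\chi)|\geq\eta_i\}$. Let $J$ be a large integer depending on $p$ and $\delta$. Since $1\leq|S_i|\leq q^r$, there is $i<J$ with $|S_{i+1}|\leq q^{r/J}|S_i|$. Write $S:=S_i$.

Choose complex numbers $c_\chi$ of modulus $1$ with $c_\chi\widehat\mu(\chi)=|\widehat\mu(\chi)|$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\eta_i^2|S|^2\leq\sum_u\mu(u)\Big|\sum_{\chi\in S}c_\chi\chi(u)\Big|^2\leq\sum_{\chi,\chi'\in S}|\widehat\mu(\chi\overline{\chi'})| .
\end{equation*}
Hence $\chi\overline{\chi'}\in S_{i+1}$ for at least $\eta_{i+1}|S|^2$ pairs. By Cauchy--Schwarz again, $\chi_1\overline{\chi_2}=\chi_3\overline{\chi_4}$ has at least $\eta_{i+1}^2|S|^4/|S_{i+1}|\geq|S|^3/K$ solutions in $S$, where $K:=q^{2r/J}$.

Let $\chi_0W$ be the coset provided by Lemma~\ref{lem:pfr}. The common kernel $H'$ of the characters in $W$ has index $|W|$. Therefore
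\begin{equation*}
\eta_i^2K^{-C}|W|\leq\sum_{\chi\in\chi_0W}|\widehat\mu(\chi)|^2\leq|W|\sum_{u-u'\in H'}\mu(u)\mu(u')\leq|W|^{1-\delta}.
\end{equation*}
For large $r$ this gives $|W|\leq K^{(C+1)/\delta}$. Thus $|S_0|\leq|S|\leq K^C|W|\leq q^{\delta r}$, provided that $J$ is large enough.
\end{proof}

\subsection{Linear forms}

\begin{lemma}\label{lem:forms}
Let $r$ be sufficiently large in terms of $q$ and $\delta$, and let $h\leq r$. Let $u$ be a random vector whose law is $\delta$-spread on a coset of a subgroup $H\subseteq\F_q^h$. Then one can attach a subgroup $V(w)\subseteq\F_q$ to each $w\in\F_q^h$ so that:
\begin{enumerate}
\item for every $c\in\F_q$, we have $\big|\PP[u\cdot w=c]-\PP[u\cdot w\in c+V(w)]/|V(w)|\big|\leq\delta/q$;
\item for every $V$, the set $\{w:V(w)=V\}$ is covered by at most $q^{\delta r}$ cosets of $B(H,V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L_w$ be the subgroup generated by the $\lambda\in\F_q$ such that $|\EE[\psi(\lambda u\cdot w)]|\geq\delta/q$. Put $V(w):=\{c:\psi(\lambda c)=1\text{ for all }\lambda\in L_w\}$. In the formula
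\begin{equation*}
\PP[u\cdot w=c]=\frac1q\sum_{\lambda\in\F_q}\EE[\psi(\lambda u\cdot w)]\,\psi(-\lambda c),
\end{equation*}
the terms with $\lambda\in L_w$ contribute $\PP[u\cdot w\in c+V(w)]/|V(w)|$. This proves (i).

Among the generators of $L_w$ choose an $\F_p$-basis $\lambda_1,\dots,\lambda_s$. Record it together with the characters $v\mapsto\psi(\lambda_iv\cdot w)$ of $H$. By Lemma~\ref{lem:spectrum}, applied with $\delta/(2e)$ in place of $\delta$ to a translate of the law of $u$, there are at most $q^{\delta r}$ possible records. Two vectors with the same record have the same subgroup $V$ and differ by an element of $B(H,V)$. This proves (ii).
\end{proof}

\section{Further preliminaries}

\subsection{Matrices of given rank}

The number of $m\times n$ matrices of rank $r$ is within a constant factor of $q^{r(m+n-r)}$. Let $\X\in\F_q^{m\times r}$ and $\Y\in\F_q^{r\times n}$ be independent and uniform. Each has rank $r$ with probability greater than $1/4$. Given that both do, $\X\Y$ is uniform among the matrices of rank $r$ (cf.~\cite[Section~4]{Sanna2}). Hence a uniform matrix $\M$ of rank $r$ satisfies
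\begin{equation}\label{eq:XY}
\PP[\M\in\mathcal E]\leq16\,\PP[\X\Y\in\mathcal E]
\end{equation}
for every set $\mathcal E$. For lower bounds, the next lemma lets us count matrices of rank at most $r$.

\begin{lemma}\label{lem:lift}
Let $1\leq r\leq n$. There is a map from the $n\times n$ matrices of rank at most $r$ to those of rank $r$ that changes at most $r$ entries and has fibers of size at most $(qn^2)^r$. If $|\A|\geq2$, it can be chosen not to decrease $\ct_\A$.
\end{lemma}
\begin{proof}
If the rank is less than $n$, there are $i,j$ such that the $i$th standard vector is outside the column space and the $j$th is outside the row space. Any change of the entry $(i,j)$ raises the rank by one. If $|\A|\geq2$, the new value can be taken in $\A$. Repeat until the rank is $r$.
\end{proof}

\subsection{Sums over row spaces}

Let $\nu$ be a probability measure on $\F_q$, and let $\N$ be an $n\times n$ matrix with independent entries of law $\nu$. Let $1\leq r<n$, and suppose that $\PP[\rk\N=r]>0$. As in~\cite{KKS}, we sum over the possible row spaces.

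\begin{lemma}\label{lem:rows}
Let $\delta\in(0,1)$. There are $h\in\{0,\dots,r\}$, elements $z_1,\dots,z_n\in\F_q$, and a set $\mathcal W$ of sequences $W=(w_1,\dots,w_n)$ in $\F_q^h$, each beginning with the standard basis, with the following properties. Each $W$ comes with a subgroup $H_W$ that spans $\F_q^h$ and with a number $P_W>0$ such that
\begin{equation}\label{eq:muW}
\mu_W(u):=\frac1{P_W}\prod_{j=1}^n\nu(z_j+u\cdot w_j)\qquad(u\in H_W)
\end{equation}
is a $\delta$-spread probability measure on $H_W$. Moreover,
\begin{equation*}
\PP[\rk\N=r]\leq q^{\delta rn+O(n)}\sum_{W\in\mathcal W}P_W^{\,n-r+h}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\nu^n$ be the law of a row. Call a pair $(z,U)$ admissible if $U$ is the span of a subgroup $H\subseteq\F_q^n$ such that $\nu^n(z+H)>0$ and $\nu^n$ conditioned on $z+H$ is $\delta$-spread. Let $P(z,U)$ be the largest value of $\nu^n(z+H)$ over such $H$.

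Suppose that the row space $C$ of $\N$ has dimension $r$. By Lemma~\ref{lem:piece}, there is an admissible pair with $U\subseteq C$ and $\nu^n(C)\leq q^{\delta r}P(z,U)$. If $h:=\dim U$, then $U$ and some $r-h$ rows span $C$. Fix the pair and the indices of these rows. Once these rows are revealed, $C$ is determined. The other rows then all fall in $C$ with probability at most $(q^{\delta r}P(z,U))^{n-r+h}$.

Now sum over the pairs and the indices. For each $U$, choose $h$ coordinates onto which $U$ projects bijectively. There are $q^{O(n)}$ choices of $h$, $z$, the row indices, and these coordinates, and we keep the choice with the largest contribution. After permuting the coordinates, each $U$ is $\{(u\cdot w_1,\dots,u\cdot w_n):u\in\F_q^h\}$ for a unique $W$. Put $P_W:=P(z,U)$, and let $H_W$ be the projection of a subgroup that attains this value.
\end{proof}

\begin{lemma}\label{lem:chain}
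With the notation of Lemma~\ref{lem:rows}, let $\varnothing\neq\mathcal W'\subseteq\mathcal W$ and $t\geq1$. Suppose that
\begin{equation}\label{eq:T}
\sum_{w\in\F_q^h}\Big(\sum_u\mu_W(u)\,\nu(z_j+u\cdot w)\Big)^t\leq T
\end{equation}
for all $W\in\mathcal W'$ and $j>h$. Then $\sum_{W\in\mathcal W'}P_W^t\leq T^{n-h}$.
\end{lemma}
\begin{proof}
Let $Z$ be the sum to be bounded. Draw $W\in\mathcal W'$ with probability $P_W^t/Z$, and then draw $u$ according to $\mu_W$. For $h\leq j\leq n$, let $\mu_j$ be the law of $u$ given $w_1,\dots,w_j$. Put $f_j(w):=\sum_v\mu_{j-1}(v)\nu(z_j+v\cdot w)$. Since $\mu_{j-1}$ is a mixture of the measures $\mu_W$, convexity and~\eqref{eq:T} give $\sum_wf_j(w)^t\leq T$. From~\eqref{eq:muW} we get
\begin{equation*}
\log P_W=\log\frac{\prod_{j\leq h}\nu(z_j+u_j)}{\mu_h(u)}+\sum_{j>h}\log\frac{\mu_{j-1}(u)\,\nu(z_j+u\cdot w_j)}{\mu_j(u)} .
\end{equation*}
By Jensen's inequality, the first term has expectation at most $0$. Likewise, given $w_1,\dots,w_j$, the $j$th summand has expectation at most $\log f_j(w_j)$. A last application of Jensen's inequality yields
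\begin{equation*}
\log Z=\EE\Big[\log\frac{P_W^t}{\PP[W]}\Big]\leq\sum_{j>h}\EE\Big[\log\frac{f_j(w_j)^t}{\PP[w_j\mid w_1,\dots,w_{j-1}]}\Big]\leq(n-h)\log T.\qedhere
\end{equation*}
\end{proof}

\subsection{A Kneser inequality in higher rank}

Hou, Leung, and Xiang~\cite{HLX} proved the following. If $S,T$ are nonzero subgroups of $\F_q$ and $V'$ is the subgroup generated by the products $st$, then $|S||T|\leq|V'||E|$, where $E$ is the subfield $\{c:cV'\subseteq V'\}$.

\begin{lemma}\label{lem:kneser}
Let $V$ be a subgroup of $\F_q$ with a coset contained in $\A$. Let $H,B$ be finite abelian groups, and let $\varphi\colon H\times B\to V$ be a biadditive map with trivial left and right kernels. If the matrix $(\varphi(u,w))_{u\in H,w\in B}$ has rank $g$ over $\F_q$, then $|H||B|\leq\kappa(\A)^g$.
\end{lemma}
\begin{proof}
We use induction on $|H||B|$. If $g=0$, then both groups are trivial.

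Suppose that $\varphi(u_0,w_0)=0$ for some nonzero $u_0,w_0$. Put
\begin{equation*}
B_0:=\{w:\varphi(u_0,w)=0\},\qquad H_0:=\{u:\varphi(u,B_0)=0\}.
\end{equation*}
These subgroups are nonzero and proper. The maps induced on $H_0\times(B/B_0)$ and on $(H/H_0)\times B_0$ have trivial kernels. Since $\varphi$ vanishes on $H_0\times B_0$, its matrix is block triangular, so the two induced maps have ranks adding up to at most $g$. The claim follows by induction.

Otherwise, $\varphi$ embeds both $H$ and $B$ in $V$. Then $|H||B|\leq|V|^2\leq\kappa(\A)^2$, which suffices if $g\geq2$. If $g=1$, then $\varphi(u,w)=\varphi(u,w_0)\varphi(u_0,w)/\varphi(u_0,w_0)$ for any nonzero $u_0,w_0$. Thus $H$ and $B$ are isomorphic to subgroups $S,T$ of $\F_q$ whose products lie in $V$. The theorem quoted above gives $|H||B|\leq|V'||E|\leq\kappa(\A)$.
\end{proof}

\subsection{An elementary inequality}

\begin{lemma}\label{lem:elementary}
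Let $0\leq b_2\leq b_1\leq R$, let $t_1,t_2\in[0,1]$, and let $m_1,m_2\geq0$ with $m_1+m_2=1$. Put
\begin{equation*}
a_k:=R-b_k,\quad v_k:=t_k-b_k,\quad \tau:=m_1t_1+m_2t_2,\quad b:=m_1b_1+m_2b_2,
\end{equation*}
and $R_0:=\min(R,1/2)$. Suppose that
\begin{equation}\label{eq:Lambda}
\Lambda\geq\max\big(0,\ a_1v_1,\ a_2v_2,\ a_2v_2+a_1(v_1-v_2)-b_2(a_1-v_2)_+\big).
\end{equation}
Then $\Lambda+b\geq(R_0-R_0^2/4)\tau$. If $R\leq1/2$, then also $\Lambda+b\geq R\tau-(\tau+R-1)_+^2/4$.
\end{lemma}
\begin{proof}
For the first claim, it is enough to show that $b_k+a_k(v_k)_+\geq(R_0-R_0^2/4)t_k$. This is clear if $b_k\geq t_k$. Otherwise, put $c:=b_k/t_k\in[b_k,1)$. The left side is then at least $t_k\big(c+(R_0-c)(1-c)\big)=t_k(R_0-R_0c+c^2)$, which is enough.

Now let $R\leq1/2$. Put $\sigma:=1-R$, $v:=\tau-b$, $\Delta:=v_1-v_2$, and $G:=R\tau-b-\Lambda$. We have to prove that $G\leq(\tau-\sigma)_+^2/4$. Note that $ss'\leq(s+s')_+^2/4$ whenever $s\geq0$.

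If $\Delta\leq0$, then, since $a_1\leq a_2$, we have $\Lambda\geq m_1a_1v_1+m_2a_2v_2\geq(R-b)v$. Hence $G\leq b(v-\sigma)$, and we are done.

If $\Delta>0$, average the second and fourth bounds in~\eqref{eq:Lambda} with weights $m_1$ and $m_2$. After rearranging, this gives
\begin{equation*}
G\leq b(v_1-\sigma)-m_2(a_1+b_2)\Delta+m_2b_2(a_1-v_2)_+ .
\end{equation*}
Since $a_1\leq R\leq\sigma$, we have $(a_1-v_2)_+\leq\Delta+(\sigma-v_1)_+$. Therefore
\begin{equation*}
G\leq b(v_1-\sigma)+m_2b_2(\sigma-v_1)_+-m_2a_1\Delta .
\end{equation*}
If $v_1\leq\sigma$, then $G\leq0$ because $m_2b_2\leq b$. Otherwise $0<v_1-\sigma\leq a_1$, because $t_1\leq1$. Thus $G\leq(v_1-\sigma)(b-m_2\Delta)$, and the two factors add up to $\tau-\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}

\subsection{The upper bound for evasive sets}

For $\xi\in[\beta,1]$, let $\nu_\xi$ be the probability measure on $\F_q$ that has $\nu_\xi(\A)=\xi$ and is constant on $\A$ and on its complement. Its largest value is $\rho:=\xi/|\A|$.

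\begin{lemma}\label{lem:biased}
Let $\A$ be evasive, let $r/n\to\alpha\in(0,1)$, and let $\N$ be an $n\times n$ matrix with independent entries of law $\nu_\xi$. Then
\begin{equation*}
\PP[\rk\N=r]\leq q^{o(n^2)}\max(q^{r-n},\rho^n)^{n-r}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\rho'$ be the value of $\nu:=\nu_\xi$ outside $\A$. For a subgroup $V$ of order $q^s$, evasiveness gives
\begin{equation*}
\nu(a+V)\leq(\rho-\rho')|\A|^s+\rho'q^s\leq\rho^{1-s}.
\end{equation*}
The second inequality holds because the middle term is log-convex in $s$, and equals $\rho$ at $s=0$ and $1$ at $s=1$.

Fix $\delta$, apply Lemma~\ref{lem:rows}, and put $t:=n-r+h$. We estimate~\eqref{eq:T} by applying Lemma~\ref{lem:forms} to $\mu_W$. If $V(w)=V$ has order $q^s$, then the inner sum is at most
\begin{equation*}
\rho^{1-s}q^{-s}+\delta/q\leq(1+\delta)\rho^{1-s}q^{-s}.
\end{equation*}
Since $H_W$ contains a basis of $\F_q^h$, we have $|B(H_W,V)|\leq q^{sh}$. So there are at most $q^{\delta r+sh}$ such vectors $w$. Hence~\eqref{eq:T} holds with
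\begin{equation*}
T=q^{O(\delta n)}\max_{0\leq s\leq1}(q^{h-t})^s(\rho^t)^{1-s}=q^{O(\delta n)}\max(q^{r-n},\rho^t).
\end{equation*}
We have $n-h\geq n-r$ and $t(n-h)=n(n-r)+h(r-h)\geq n(n-r)$. The claim follows from Lemmas~\ref{lem:rows} and~\ref{lem:chain}, since $\delta$ is arbitrary.
\end{proof}

Let $\tau$ be the least element of $[0,1-\alpha]$ with $(x-\tau)/(1-\tau)\leq\beta q^\alpha$, or $\tau:=1-\alpha$ if there is none. Put $\xi:=(x-\tau)/(1-\tau)\in[\beta,1]$ and $\theta:=\log_q(\xi/\beta)$, so that $\rho=q^{\theta-1}$. One of the following holds: $\tau=0$ and $\theta\leq\alpha$; or $\theta=\alpha$; or $\tau=1-\alpha$ and $\theta\geq\alpha$. In each case,
\begin{equation}\label{eq:slack}
(1-\alpha)(\theta-\alpha)_+=\tau(\theta-\alpha).
\end{equation}
Under $\nu_\xi$, each matrix with $\ct_\A\geq xn^2$ has probability at least $q^{(\tau\theta+\Phi_\beta(x,\tau)-1)n^2}$. There are $q^{n^2-(n-r)^2+O(1)}$ matrices of rank $r$. Therefore Lemma~\ref{lem:biased} gives
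\begin{equation*}
-n^{-2}\log_q\PP[\ct_\A(\M)\geq xn^2]\geq\tau\theta+\Phi_\beta(x,\tau)-(1-\alpha)(\theta-\alpha)_+-o(1).
\end{equation*}
By~\eqref{eq:slack}, the right side is $\alpha\tau+\Phi_\beta(x,\tau)-o(1)$. This proves the upper bound in case~\ref{c:evasive}.

\subsection{An upper bound for all sets}

\begin{lemma}\label{lem:upper}
Let $0<\delta<1-\beta$ and $x\in(\beta,1]$. Let $r\leq n$ be sufficiently large in terms of $q$ and $\delta$, and put $R:=er/n$ and $R_0:=\min(R,1/2)$. Then there is $\tau\in[0,1]$ such that a uniformly random $n\times n$ matrix $\M$ of rank $r$ satisfies
\begin{equation*}
-\log_q\PP[\ct_\A(\M)\geq xn^2]\geq\big(L/e+\Phi_{\beta+\delta}(x-\delta,\tau)\big)n^2-O(\delta rn)
\end{equation*}
with $L=(R_0-R_0^2/4)\tau$. If $R\leq1/2$, this also holds with $L=R\tau-(\tau+R-1)_+^2/4$.
\end{lemma}
\begin{proof}
By~\eqref{eq:XY}, it is enough to bound $P:=\PP[\ct_\A(\X\Y)\geq xn^2]$. Let $y_1,\dots,y_n$ be the columns of $\Y$.

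\emph{Step 1: reduction to two kinds of rows.} For a fixed $\Y$, partition $\F_q^r$ into the sets
\begin{equation*}
S_\ell:=\big\{u:\ell\delta n\leq|\{j:u\cdot y_j\in\A\}|<(\ell+1)\delta n\big\}\qquad(0\leq\ell\leq1/\delta).
\end{equation*}
If $\ct_\A(\X\Y)\geq xn^2$, then the indices $\ell(i)$ of the sets containing the rows of $\X$ have mean at least $(x-\delta)/\delta$. There are at most $(1+1/\delta)^n$ sequences of indices. Among those that occur, take one with the largest $\prod_i|S_{\ell(i)}|$.

The mean of the points $(\ell(i),\log|S_{\ell(i)}|)$ lies on or vertically below a segment joining two of them. So there are indices $\ell_1,\ell_2$ and weights $m_1+m_2=1$ with $\delta(m_1\ell_1+m_2\ell_2)\geq x-\delta$, such that the number of possible $\X$ is at most
\begin{equation*}
q^{\delta rn}|S_{\ell_1}|^{m_1n}|S_{\ell_2}|^{m_2n}.
\end{equation*}
The weights are determined by $\ell_1$, $\ell_2$, and $\sum_i\ell(i)$, if we take $m_1=1$ when $\ell_1=\ell_2$.

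By Lemma~\ref{lem:piece}, for $k=1,2$ there is a coset $\Gamma_k$ of a subgroup $H_k$ such that the uniform measure on $S_k':=S_{\ell_k}\cap\Gamma_k$ is $\delta$-spread on $\Gamma_k$ and $|S'_k|\geq q^{-\delta r}|S_{\ell_k}|$. Define $a_k,b_k,d,s_k$ by
\begin{equation*}
|H_k|=p^{a_kn},\quad|H_k^\perp|=p^{b_kn},\quad\max_{\lambda\in\F_q^*}|H_1^\perp\cap\lambda H_2^\perp|=p^{dn},\quad\lfloor\log_p|S_k'|\rfloor=s_kn .
\end{equation*}
Choose the labels so that $b_2\leq b_1$. Then $a_k+b_k=R$ and $(b_2-a_1)_+\leq d\leq b_2$.

All these objects are functions of $\Y$. The numbers $\ell_k,m_k,a_k,s_k,d$ take at most $(n/\delta)^{O(1)}$ values. Hence there is a set $\mathcal Y$ of matrices $\Y$, on which they are constant, such that
\begin{equation}\label{eq:step1}
-\log_pP\geq\Big(\Lambda+\sum_km_k(R-s_k)\Big)n^2-O(\delta rn),\qquad\Lambda:=R-n^{-2}\log_p|\mathcal Y|\geq0 .
\end{equation}

\emph{Step 2: the cost of the rows.} Now let $\Y$ be uniform in $\mathcal Y$ and, given $\Y$, let $u_k$ be uniform in $S'_k$. Write $y_{<j}:=(y_1,\dots,y_{j-1})$. The law $\mu_{k,j}$ of $u_k$ given $\Gamma_k$ and $y_{<j}$ is a mixture of $\delta$-spread measures on $\Gamma_k$, so Lemma~\ref{lem:forms} applies to it. Call $j$ \emph{$k$-special} if the resulting subgroup $V(y_j)$ is not $\F_q$. Let $t_kn$ be the expected number of $k$-special indices, and put $\tau:=m_1t_1+m_2t_2$.

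If $j$ is not $k$-special, then the event $u\cdot y_j\in\A$ has $\mu_{k,j}$-probability at most $\beta+\delta$. Let $\pi_j$ be its $\mu_{k,j+1}$-probability. By the variational formula for relative entropy, for every $\theta\geq0$ we have
\begin{equation*}
\sum_u\mu_{k,j+1}(u)\log_q\frac{\mu_{k,j+1}(u)}{\mu_{k,j}(u)}\geq\theta\pi_j-\gamma(\theta),\qquad\gamma(\theta):=\log_q\big(1+(\beta+\delta)(q^\theta-1)\big).
\end{equation*}
For special $j$ the left side is nonnegative. By the chain rule, the expected sum of the left sides over all $j$ is
\begin{equation*}
\big(\HH[u_k\mid\Gamma_k]-\HH[u_k\mid\Y]\big)/e\leq(a_k-s_k)n/e .
\end{equation*}
The expected sum of $\pi_j$ over the indices that are not $k$-special is at least $(\ell_k\delta-t_k)n$. Therefore $(a_k-s_k)/e\geq\theta(\ell_k\delta-t_k)-(1-t_k)\gamma(\theta)$. Averaging over $k$ and using~\eqref{eq:legendre}, we obtain
\begin{equation}\label{eq:step2}
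\sum_km_k(R-s_k)\geq\sum_km_kb_k+e\,\Phi_{\beta+\delta}(x-\delta,\tau).
\end{equation}

\emph{Step 3: the cost of the columns.} In this step, lower bounds for $\Lambda$ hold up to an error $O(\delta R)$. Given $\Gamma_k$ and $y_{<j}$, the values of $y_j$ that make $j$ be $k$-special are covered by $O(q^{\delta r})$ cosets of the groups $\lambda H_k^\perp$. There are at most $4q^rp^{a_kb_kn^2}$ possibilities for $\Gamma_k$. We use
\begin{equation*}
\HH[\Y]\leq\HH[\Gamma_k]+\sum_j\HH[y_j\mid\Gamma_k,y_{<j}],
\end{equation*}
and bound each summand by first revealing whether $j$ is $k$-special. This gives $\Lambda\geq a_kv_k$, where $v_k:=t_k-b_k$.

Next we condition on both cosets. We can choose in turn $H_2^\perp$, a maximizing $\lambda$, the intersection $H_1^\perp\cap\lambda H_2^\perp$, and $H_1^\perp$. Thus
\begin{equation*}
\HH[\Gamma_1,\Gamma_2]\leq\big(a_2b_2+d(b_2-d)+a_1(b_1-d)\big)n^2+O(r).
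\end{equation*}
Given $\Gamma_1,\Gamma_2,y_{<j}$, there are $O(q^{2\delta r}p^{dn})$ values of $y_j$ that make $j$ both $1$-special and $2$-special. If $t_0n$ is the expected number of such indices, the same argument yields
\begin{equation*}
\Lambda\geq t_0(R-d)+(t_1-t_0)a_1+(t_2-t_0)a_2-a_2b_2-d(b_2-d)-a_1(b_1-d).
\end{equation*}
The coefficient of $t_0$ is $b_2-d-a_1\leq0$, and $t_0\leq t_2$. So we may replace $t_0$ by $t_2$. With $c:=b_2-d\in[0,b_2]$, we get
\begin{equation*}
\Lambda\geq a_2v_2+a_1(v_1-v_2)+c(c+v_2-a_1)\geq a_2v_2+a_1(v_1-v_2)-b_2(a_1-v_2)_+ .
\end{equation*}
Hence $\Lambda+O(\delta R)$ satisfies~\eqref{eq:Lambda}. The claim follows from~\eqref{eq:step1}, \eqref{eq:step2}, and Lemma~\ref{lem:elementary}.
\end{proof}

Letting $n\to+\infty$ and then $\delta\to0$ in Lemma~\ref{lem:upper} proves the upper bound in case~\ref{c:trace}. In case~\ref{c:generic}, we have $R_0-R_0^2/4\to7/16$ and $eD_\beta(1)\leq\log_2(4/3)<7/16$. By convexity, $\tau D_\beta(1)+\Phi_\beta(x,\tau)\geq D_\beta(x)$ for every $\tau$. This proves the upper bound in case~\ref{c:generic}.

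\subsection{The lower bounds}

\begin{lemma}\label{lem:lower}
Let $r/n\to\alpha\in(0,1)$, and let $0\leq b\leq t\leq n$ be integers with $t-b\leq n-r$. If $b>0$, assume that $e\geq2$, that $b\leq er/2$, and that $\A$ contains a hyperplane. Fix either $\xi\in[\beta,1)$ and $\varepsilon>0$, or, when $|\A|\geq2$, the values $\xi=1$ and $\varepsilon=0$. Then there are at least
\begin{equation*}
q^{r(2n-r)-n(n-t)D_\beta(\xi)-O_\xi(\varepsilon n^2)-o(n^2)}\;p^{-bn-(er-b)(t-b)}
\end{equation*}
matrices of size $n\times n$ and rank at most $r+1$ with $\ct_\A\geq tn+\xi(n-t)n-\varepsilon n^2$.
\end{lemma}
\begin{proof}
If $b>0$, choose $\psi$ and $a$ so that $a+\ker\psi\subseteq\A$. If $b=0$, take any $a\in\A$. Put $s:=\max(b,r)$. We construct many pairs $(\X,\Y)$.

First choose $y_1,\dots,y_s$ spanning $\F_q^r$, such that $y_1,\dots,y_b$ generate a subgroup $B$ of order $p^b$ that contains no one-dimensional subspace. There are $q^{rs-O(1)}$ choices. Indeed, if $b\leq r$, then every basis works. If $b>r$, then $e\geq3$. In that case random vectors span with probability greater than $1/4$, and are $\F_p$-independent with probability $1-o(1)$. Given independence, $B$ contains a one-dimensional subspace with probability at most $q^rq^{-(er-b)}=o(1)$.

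Put $H:=B^\perp$, and consider the probability measure
\begin{equation*}
\mu(u):=\frac1{|H|}\prod_{b<j\leq s}q\,\nu_\xi(u\cdot y_j)\qquad(u\in H).
\end{equation*}
There is a constant $\rho<1$ such that every affine subspace of codimension $d$ has mass at most $\rho^d$. If $b\leq r$, the coordinates $u\cdot y_j$ are independent and nonconstant, and this is Odlyzko's observation~\cite{Odl} that $d$ of them are determined by the others. If $b>r$, then $\mu$ is uniform on $H$, which spans $\F_q^r$ by the choice of $B$. So the image of $H$ in a quotient of dimension $d$ has at least $p^d$ elements.

Let $\X$ have $n$ independent rows of law $\mu$. Let $f(\X)$ be the proportion of $w\in\F_q^r$ for which $\X w$ has at least $\xi n$ entries in $\A$. For $\lambda\neq0$, the mean over $w$ of $|\sum_u\mu(u)\psi(\lambda u\cdot w)|^2$ is $\sum_u\mu(u)^2\leq\rho^r$. So, for a proportion $1-o(1)$ of the vectors $w$, each entry of $\X w$ takes each value with probability $(1+o(1))/q$. The entries are independent, and therefore
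\begin{equation}\label{eq:Ef}
\EE[f(\X)]\geq q^{-nD_\beta(\xi)-o(n)}.
\end{equation}

Let $d$ be a large constant. Call $\X$ \emph{good} if $\rk\X>r-d$ and the number of entries in $\A$ of the vectors $\X y_j$, for $b<j\leq s$, is within $\varepsilon n^2$ of $\xi n(s-b)$. If the first condition fails, then some $r-d$ rows span all the others, which has probability at most $2^n\rho^{d(n-r)}$. By Hoeffding's inequality, the second condition fails with probability at most $2\exp(-2\varepsilon^2n^2)$, and it never fails if $\xi=1$. Hence~\eqref{eq:Ef} remains true with $f(\X)\mathbf 1_{\mathrm{good}}$ in place of $f(\X)$. With $\ell:=n-s-(t-b)\geq0$, Jensen's inequality gives
\begin{equation*}
\EE\big[f(\X)^\ell\,\mathbf 1_{\mathrm{good}}\big]\geq q^{-n\ell D_\beta(\xi)-o(n^2)}.
\end{equation*}
Moreover, each good $\X$ has probability at most $|H|^{-n}q^{n(s-b)D_\beta(\xi)+O_\xi(\varepsilon n^2)}$.

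Given a good $\X$, complete $y_1,\dots,y_s$ to a matrix $\Y$ with $t-b$ columns from $B$ and $\ell$ of the vectors counted by $f(\X)$. Since $s-b+\ell=n-t$, the total number of pairs $(\X,\Y)$ is at least
\begin{equation*}
q^{r(s+\ell)}\,p^{b(t-b)}\,|H|^n\,q^{-n(n-t)D_\beta(\xi)-O_\xi(\varepsilon n^2)-o(n^2)}.
\end{equation*}
The product of the first three factors is $q^{2rn}p^{-bn-(er-b)(t-b)}$. A given matrix $\X\Y$ arises from at most $q^{r^2+dn}$ pairs, since its row space has codimension less than $d$ in that of $\Y$, and $\Y$ determines $\X$. Finally, add $a$ to all entries of the first $b$ columns of $\X\Y$ and of the $t-b$ columns that came from $B$. These entries now lie in $\A$, and the rank grows by at most one.
\end{proof}

We apply Lemma~\ref{lem:lower} with $r':=r-1$ in place of $r$. Let $\tau$ attain the minimum that defines $I$, with $\tau:=0$ in case~\ref{c:generic}. In cases~\ref{c:evasive} and~\ref{c:generic}, take $b:=0$ and $t:=\min(\lfloor\tau n\rfloor,n-r')$. In case~\ref{c:trace}, take
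\begin{equation*}
t:=\lfloor\tau n\rfloor,\qquad b:=\lfloor(t+er'-n)_+/2\rfloor .
\end{equation*}
Then $b\leq\min(t,er'/2)$ for large $n$, and $t-b\leq n-r'$ because $e\geq2$. Moreover,
\begin{equation*}
\frac{bn+(er'-b)(t-b)}{en^2}\to\alpha\tau-\frac{(\tau+e\alpha-1)_+^2}{4e}.
\end{equation*}

If $x=1$, take $\xi:=1$. Lemmas~\ref{lem:lower} and~\ref{lem:lift} then give the required lower bound. If $x<1$, take the least $\xi\geq\beta$ with $\tau+(1-\tau)\xi\geq x$. Since $\varepsilon$ is arbitrary, the same lemmas give
\begin{equation*}
\PP[\ct_\A(\M)\geq x'n^2]\geq q^{-(I+o(1))n^2}
\end{equation*}
for every fixed $x'<x$. As $I$ is continuous in $x$, the lower bound follows. This completes the proof of Theorem~\ref{thm:linear}.

\begin{proof}[Proof of Corollary~\ref{cor:weight}]
The set $\{0\}$ is evasive. The set $\F_q^*$ is evasive if $e=1$. If $e\geq2$, it contains a hyperplane and has $\beta\geq3/4$. For $x=1$, we have $\Phi_\beta(1,\tau)=(1-\tau)\log_q(1/\beta)$. So the functions minimized in Theorem~\ref{thm:linear} are concave in $\tau$, and the formula for $s$ comes from their values at the endpoints.
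\end{proof}

\section{Proof of Theorem~\ref{thm:sublinear}}

We begin with~\ref{s:tail}. Put $\tau_0:=(x-\beta)/(1-\beta)$, and fix a small $\varepsilon>0$. For all small $\delta$, the function $\Phi_{\beta+\delta}(x-\delta,\tau)$ is bounded below by a positive constant on $[0,\tau_0-\varepsilon]$. Since $R=er/n\to0$, Lemma~\ref{lem:upper} gives
\begin{equation*}
-\log_q\PP[\ct_\A(\M)\geq xn^2]\geq(\tau_0-\varepsilon-O(\delta)-o(1))\,rn .
\end{equation*}

Conversely, let $t:=\lceil(\tau_0+\varepsilon)n\rceil$. Take independent uniform matrices $\X$ and $\Y$ of sizes $n\times(r-1)$ and $(r-1)\times(n-t)$. Both have full rank with probability $1-o(1)$. Any two distinct entries of $\X\Y$ are within $O(q^{-r})$ of being independent and uniform. By Chebyshev's inequality, almost all $n\times(n-t)$ matrices of rank $r-1$ therefore have $(\beta+o(1))n(n-t)$ entries in $\A$. Append $t$ columns filled with one element of $\A$, and apply Lemma~\ref{lem:lift}. We obtain $q^{(2-\tau_0-\varepsilon-o(1))rn}$ matrices of rank $r$ with $\ct_\A\geq xn^2$. This proves~\ref{s:tail}.

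We turn to~\ref{s:count}, and write $\kappa:=\kappa(\A)$. Choosing $r$ columns freely in $\A^n$, and repeating the first one, gives $|\A|^{rn}$ matrices of rank at most $r$. Now let $a+V\subseteq\A$, where $V$ is a nonzero $E$-subspace, and fix $v\in V\setminus\{0\}$. Let $\X\in V^{n\times(r-1)}$ have $v$ times the identity as its top block. Let $\Y\in E^{(r-1)\times n}$ have the identity as its left block. The products $\X\Y$ are distinct and have entries in $V$. Adding $a$ to every entry gives $(|E||V|)^{(r-1)(n-r+1)}$ matrices of rank at most $r$ with entries in $\A$. The lower bound follows from Lemma~\ref{lem:lift}.

For the upper bound, fix $\delta<1/(2q)$, and apply Lemma~\ref{lem:rows} with $\nu$ uniform on $\A$. Then $P_W=N_W|\A|^{-n}$, where $N_W\geq1$ is the number of $u\in H_W$ such that $z_j+u\cdot w_j\in\A$ for all $j$. So the number of matrices to be counted is at most
\begin{equation}\label{eq:count}
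q^{\delta rn+O(n)}\,|\A|^{(r-h)n}\sum_{W\in\mathcal W}N_W^n .
\end{equation}

Let $B_W$ be the largest of the groups $B(H_W,V)$, as $V$ ranges over the subgroups with a coset contained in $\A$. Let $g$ be the dimension of its span, and put
\begin{equation*}
H_0:=\{u\in H_W:u\cdot w=0\text{ for all }w\in B_W\}.
\end{equation*}
Since $H_W$ spans $\F_q^h$, the pairing on $(H_W/H_0)\times B_W$ has trivial kernels and rank $g$. By Lemma~\ref{lem:kneser}, we have $|H_W/H_0||B_W|\leq\kappa^g$. Each coset of $H_0$ lies in an affine subspace of dimension $h-g$. So it contains at most $|\A|^{h-g}$ vectors $u$ with $z_j+u_j\in\A$ for all $j\leq h$. Hence
\begin{equation}\label{eq:product}
N_W|B_W|\leq\kappa^g|\A|^{h-g}\leq\kappa^h .
\end{equation}

Let $\mathcal W_Q$ be the set of $W$ with $|B_W|=Q$, and put $t:=\lceil2qr\ln q\rceil$. Apply Lemma~\ref{lem:forms} to $\mu_W$, for $W\in\mathcal W_Q$. There are $O(q^{\delta r}Q)$ vectors $w$ such that $V(w)$ has a coset contained in $\A$. For every other $w$, the event $z_j+u\cdot w\in\A$ has probability at most $1-1/q+\delta\leq1-1/(2q)$. Since $q^h(1-1/(2q))^t\leq1$, inequality~\eqref{eq:T} holds with $T=O(|\A|^{-t}q^{\delta r}Q)$. As $P_W\geq|\A|^{-n}$, Lemma~\ref{lem:chain} gives
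\begin{equation*}
|\mathcal W_Q|\leq|\A|^{nt}\,T^{n-h}\leq Q^nq^{\delta rn+O(r^2+n)}.
\end{equation*}
There are at most $er+1$ values of $Q$. By~\eqref{eq:product}, the quantity~\eqref{eq:count} is therefore at most $\kappa^{rn}q^{2\delta rn+O(r^2+n)}$. Since $r^2+n=o(rn)$ and $\delta$ is arbitrary, this completes the proof of Theorem~\ref{thm:sublinear}.

\begin{remark}\label{rmk:open}
The choice of a subgroup $H\subseteq\F_q^r$ contributes a factor $q^{O(r^2)}$. This is negligible when $r=o(n)$, but it is the source of the quadratic term in Theorem~\ref{thm:linear}\ref{c:trace}. To treat an arbitrary set $\A$ at proportional rank by this method, one would have to count the subgroups $H$ for which $B(H,V)$ has a prescribed order, for subgroups $V$ of intermediate size. We do not know how to do this in general. When $V$ has index $p$ the difficulty disappears, because then $|B(H,V)|=q^r/|H|$.
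\end{remark}

\end{document}
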